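\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{{\it Proof:}}{\hfill$\square$}

\begin{document}

\title{Attitude Tracking Using Vector and Biased Gyro Measurements: A Stability Proof by One Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem of Esp\'indola and Tang for attitude tracking with vector and biased gyro measurements. As in their theorem, the inertia is known, the desired angular velocity is bounded, and the error of the observer's filter is small. The attitude error is a Rayleigh quotient, so the Lyapunov function decreases at least in proportion to its distance from the spectrum of a constant $4\times4$ matrix. This yields exponential stability of the desired equilibrium, instability of the others, and exponential convergence of each solution to an equilibrium. No gain condition coupling the observer and the controller is needed. The attraction region originally stated is shown to contain exceptional points. On any bounded set of initial errors they have measure zero if the filter gain is large enough. An example shows that almost global convergence can fail for the adaptive version of the controller.
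\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ttitude} controllers can be built directly from body-frame measurements of known inertial vectors, with no attitude estimate \cite{pounds,tayebi}. The closed loop then has undesired equilibria at certain half-turns, and these cause most of the work in a stability proof. The usual proof has three parts (see, e.g., \cite{lee}). The zeros of a cross-product error are classified. The attitude error function is bounded by the square of that error on a region that avoids the half-turns; such bounds appear in \cite[Prop.~1]{lee} and \cite[Lemma~3]{berkane}. Finally, Chetaev's theorem is applied at each half-turn. Esp\'indola and Tang took this route in their main stability result \cite[Thm.~4.2]{ET}, which concerns tracking with a gyro-bias observer in the loop.\footnote{All statement numbers and comments refer to the 2022 preprint. The revised journal version \cite{ETj} has not been examined.}

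In this note, the three parts are replaced by one observation. The attitude error function is the Rayleigh quotient of a constant symmetric matrix $A$, and the cross-product error has the length of the corresponding residual. It follows that the Lyapunov function satisfies
\[
\dot V\le-\rho\,\mathrm{dist}\big(V,\mathrm{spec}\,A\big)
\]
at every attitude, the half-turns included. Stability, instability and convergence are all read from this inequality.

Section \ref{Sec:Obs} treats the observer. Section \ref{Sec:Ctrl} proves the theorem under the hypotheses of \cite{ET}, less one gain condition. The complete proof consists of Lemma \ref{lem:obs}, Lemma \ref{lem:err} and the proof of Theorem \ref{thm:main}, and it uses no cited result. One clause of the original statement, the attraction region, is false as printed and is corrected (Remark \ref{rem:statement}). The rest of the note addresses the further claims of \cite{ET}. Corollary \ref{col:ae} gives exponential tracking from almost every initial error in a prescribed bounded set, for large filter gain. Section \ref{Sec:Adp} gives a conditional convergence result for the adaptive controller. Section \ref{Sec:Ex} contains two counterexamples, and Section \ref{Sec:Conc} concludes.

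The observer, the controllers, their error equations and, up to a weight, the Lyapunov functions are those of \cite{ET}. Writing the alignment cost as a quadratic form in the quaternion is Davenport's idea (see \cite{shuster}), also used in \cite{tayebi,ET}. The residual estimate is the inequality of Temple and Kato \cite{temple,kato}, and the finite-length argument for convergence goes back to {\L}ojasiewicz \cite{loj}. The corollary uses invariant cones, a classical tool for stable and inertial manifolds \cite{katok,mallet}; see \cite{musat} for a recent nonautonomous saddle-avoidance theorem in optimization. The simplification offered here is the use of the Temple--Kato inequality at all energy levels at once.

\section{Preliminaries}

\subsection{Notations}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\mathcal S^{m-1}$ is the unit sphere of $\mathbb R^m$. The skew-symmetric matrix $S(u)$ is defined by $S(u)v=u\times v$; it satisfies $S(u)S(v)-S(v)S(u)=S(u\times v)$. The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

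\subsection{Rotational Kinematics and Dynamics}
The attitude $R\in SO(3)$ and angular velocity $\omega$ obey
\begin{equation}\label{eq:body}
\dot R=RS(\omega),\qquad M\dot\omega=S(M\omega)\omega+\tau,
\end{equation}
with inertia $M=M^T>0$ and torque $\tau$. A quaternion $q=(q_0,q_v)\in\mathcal S^3$ represents $R(q)=I_3+2q_0S(q_v)+2S^2(q_v)$. The quaternion product is $\otimes$, and its identity is $\hat1$.

\subsection{Measurements}
The measured signals are $v_i=R^Tr_i$, $i=1,\dots,n$, and $\omega_g=\omega+b$. The bias $b$ is an unknown constant. The vectors $r_i\in\mathcal S^2$ are constant and known, and it is assumed throughout that two of them are noncollinear. Given weights $k_i>0$, put
\[
k:=\sum_ik_i,\qquad W:=\sum_ik_i(I_3-r_ir_i^T).
\]
Since $u^TWu=\sum_ik_i\|r_i\times u\|^2$, one has $0<W\le kI_3$. Note also that $\dot v_i=S(v_i)\omega$.

\section{Gyro Bias Observer}\label{Sec:Obs}
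With gains $\Lambda_i=\Lambda_i^T>0$ and $\gamma_f>0$, the observer of \cite{ET} is
\begin{align}
\dot{\bar b}&=K_f\hat\omega+\sum_ik_iS(\Lambda_iv_i)\dot v_{f_i},\label{eq:bb}\\
\hat b&=\bar b-\sum_ik_iS^T(v_{f_i})\Lambda_iv_i,\label{eq:be}\\
\dot v_{f_i}&=\gamma_f(v_i-v_{f_i}),\qquad v_{f_i}(0)=v_i(0),\label{eq:vf}
\end{align}
where $\hat\omega:=\omega_g-\hat b$ and $K_f:=\sum_ik_iS^T(v_{f_i})\Lambda_iS(v_i)$. Its errors are $\tilde b:=\hat b-b=\omega-\hat\omega$ and $\delta_i:=v_{f_i}-v_i$. In \cite{ET}, $\gamma_f$ is taken so large that the \emph{filter bound}
\begin{equation}\label{eq:F}
\|\delta_i\|\le\epsilon_f,\qquad i=1,\dots,n,
\end{equation}
holds at all times, for a given $\epsilon_f>0$. Corollary \ref{col:ae} shows how to meet this requirement. Let $K_o:=\sum_ik_iS^T(v_i)\Lambda_iS(v_i)$ and
\[
\lambda_o:=\min_{R}\lambda_{\min}(K_o)-\epsilon_f\sum_ik_i\lambda_{\max}(\Lambda_i).
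\]
Since $K_o\ge\min_i\lambda_{\min}(\Lambda_i)R^TWR$, the number $\lambda_o$ is positive for small $\epsilon_f$.

\begin{lem}\label{lem:obs}
\emph{\textbf{(Observer errors):}} Along any motion,
\begin{equation}\label{eq:obs}
\dot{\tilde b}=-K_f\tilde b,\qquad \dot\delta_i=-\gamma_f\delta_i-S(v_i)\omega .
\end{equation}
Under \eqref{eq:F}, $\tilde b^TK_f\tilde b\ge\lambda_o\|\tilde b\|^2$.
\end{lem}
\begin{proof}
The sum in \eqref{eq:be} has derivative $\sum_ik_iS(\Lambda_iv_i)\dot v_{f_i}+K_f\omega$, so $\dot{\hat b}=K_f(\hat\omega-\omega)$. The second equation restates \eqref{eq:vf}. The inequality follows from $K_f-K_o=\sum_ik_iS^T(\delta_i)\Lambda_iS(v_i)$.
\end{proof}

\section{Attitude Control Analysis}\label{Sec:Ctrl}

\subsection{Control objective and error variables}
The desired attitude satisfies $\dot R_d=R_dS(\omega_d)$, where $\omega_d$ is differentiable and bounded. Let $e=(e_0,e_v)\in\mathcal S^3$ be a continuous quaternion with $R(e)=RR_d^T$. Tracking means $e\to\pm\hat1$ and $\omega-\omega_d\to0$. Since $\frac d{dt}R(e)=R(e)S(R_d(\omega-\omega_d))$,
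\begin{equation}\label{eq:edot}
\dot e=\tfrac12E(\omega-\omega_d),\qquad Ew:=e\otimes(0,R_dw).
\end{equation}
Multiplication by a unit quaternion is orthogonal, so $E$ maps $\mathbb R^3$ isometrically onto $e^\perp$.

With $v_{d_i}:=R_d^Tr_i$, define
\begin{gather*}
e_R:=\sum_ik_i(1-v_i^Tv_{d_i}),\qquad z:=\sum_ik_i\,v_i\times v_{d_i},\\
J:=\sum_ik_iS^T(v_{d_i})S(v_i),\qquad A:=\mathrm{diag}(0,2W).
\end{gather*}
Then $\|z\|\le k$ and $\|J\|\le k$. The spectrum $\Sigma\subset[0,2k]$ of the $4\times4$ matrix $A$ starts with the simple eigenvalue $0$, followed by $\underline a:=2\lambda_{\min}(W)$. Let $\Delta$ be the smallest gap between distinct points of $\Sigma$, and let $d(s):=\mathrm{dist}(s,\Sigma)$. The next lemma is proved in Appendix \ref{App}.

\begin{lem}\label{lem:err}
\emph{\textbf{(Rayleigh quotient and residual):}}
\begin{enumerate}
\item[1)] $\dot e_R=z^T(\omega-\omega_d)$ and $\dot z=J(\omega-\omega_d)+S(z)\omega_d$.
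\item[2)] $e_R=e^TAe$ and $\|z\|=\|Ae-e_Re\|$.
\item[3)] $d(e_R)\le2\|z\|^2/\Delta$ for every $e\in\mathcal S^3$.
\end{enumerate}
\end{lem}

\subsection{Attitude tracking controller}
Take $K_c=K_c^T>0$ and $\lambda_c,\alpha_1,\alpha_2>0$. Put $\omega_r:=\omega_d-\lambda_cz$, $\sigma:=\omega-\omega_r$, $\hat\sigma:=\hat\omega-\omega_r$ and $g:=(\alpha_1I_3+\alpha_2J^T)z$. The controller of \cite{ET} is
\begin{align}
\tau&=M\dot{\hat\omega}_r-S(M\hat\omega)\omega_r-K_c\hat\sigma-g,\label{eq:ctrl}\\
\dot{\hat\omega}_r&:=\dot\omega_d-\lambda_cJ(\hat\omega-\omega_d)-\lambda_cS(z)\omega_d.\notag
\end{align}
The only gain conditions used below are
\begin{equation}\label{eq:gains}
\lambda_a:=\alpha_1-\alpha_2k>0,\qquad\lambda_o>0.
\end{equation}
The matrix $G:=K_c-S(\omega_r)M+\lambda_cMJ$ has a finite bound $\bar G:=\sup\|G\|$. Fix $p>\bar G^2/(4\lambda_o\lambda_{\min}(K_c))$ and set
\[
V:=e_R+\frac{1}{2\alpha_1}\Big(\alpha_2\|z\|^2+\sigma^TM\sigma+p\|\tilde b\|^2\Big).
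\]
Write $y:=(e,\sigma,\tilde b)$ and $x:=(z,\sigma,\tilde b)$. By item 2) of Lemma \ref{lem:err}, $V$ and $\|x\|$ are functions of $y$ alone.

\begin{thm}\label{thm:main}
\emph{\textbf{(Exponential stability):}}
Consider the closed loop \eqref{eq:body}--\eqref{eq:vf}, \eqref{eq:ctrl} with bounded $\omega_d$ and gains satisfying \eqref{eq:gains}. Suppose that the filter bound \eqref{eq:F} holds along all solutions starting in an open set $\mathcal D\subseteq\mathcal S^3\times\mathbb R^6$ that contains the points listed in (i). For initial errors in $\mathcal D$:
\begin{enumerate}
\item[(i)] The equilibria are $(\pm\hat1,0,0)$ and the points $((0,u),0,0)$, where $u$ is a unit eigenvector of $W$.
\item[(ii)] The desired equilibrium $(\pm\hat1,0,0)$ is exponentially stable. There is $\rho>0$ such that $V(0)<\underline a$ implies
\[
V(t)\le\frac{V(0)}{1-V(0)/\underline a}\exp(-\rho t).
\]
\item[(iii)] All other equilibria are unstable.
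\item[(iv)] Every solution converges exponentially to an equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
Substituting $\hat\omega=\omega-\tilde b$ and $\dot{\hat\omega}_r=\dot\omega_r+\lambda_cJ\tilde b$ in \eqref{eq:ctrl} gives
\begin{equation}\label{eq:sigma}
M\dot\sigma=S(M\omega)\sigma-K_c\sigma+G\tilde b-g.
\end{equation}
By item 1) of Lemma \ref{lem:err}, $\alpha_1e_R+\frac{\alpha_2}2\|z\|^2$ has derivative $g^T(\omega-\omega_d)=g^T\sigma-\lambda_cg^Tz$. Hence
\[
\alpha_1\dot V=-\lambda_cg^Tz-\sigma^TK_c\sigma+\sigma^TG\tilde b-p\,\tilde b^TK_f\tilde b .
\]
Now $g^Tz\ge\lambda_a\|z\|^2$. By Lemma \ref{lem:obs} and the choice of $p$, there is therefore $\kappa>0$ with
\begin{equation}\label{eq:diss}
\dot V\le-\kappa\|x\|^2 .
\end{equation}
In particular, solutions are bounded and exist for all $t\ge0$. Item 3) of Lemma \ref{lem:err} gives $d(V)\le d(e_R)+|V-e_R|\le C\|x\|^2$. So, for some $\rho>0$,
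\begin{equation}\label{eq:key}
\boxed{\ \dot V\le-\rho\,d(V).\ }
\end{equation}
Thus \emph{$V$ decreases to an eigenvalue of $A$}: it has a limit, and a limit outside $\Sigma$ would eventually keep $\dot V$ below a negative constant.

(i) By \eqref{eq:diss}, $x=0$ at an equilibrium. Conversely, $x=0$ gives $\dot y=0$ by \eqref{eq:obs}, \eqref{eq:edot} and \eqref{eq:sigma}. By item 2) of Lemma \ref{lem:err}, $z=0$ says exactly that $e$ is an eigenvector of $A$.

(ii) If $V<\underline a$, then $d(V)=\min\{V,\underline a-V\}\ge V(1-V/\underline a)$. By \eqref{eq:key}, the function $\Phi:=V/(1-V/\underline a)\ge V$ satisfies $\dot\Phi\le-\rho\Phi$, which gives the estimate. Moreover, $\underline a\|e_v\|^2\le e_R\le2k\|e_v\|^2$ and $\|z\|\le2k\|e_v\|$. So $e_0$ keeps its sign, and $V$ lies between constant multiples of the squared distance from $y$ to $(\pm\hat1,0,0)$.

(iii) Let $e_*\in\mathcal S^3$ satisfy $Ae_*=ae_*$ with $0<a\le2k$. Start at $e=e_*\cos\phi+\hat1\sin\phi$, $\sigma=\tilde b=0$. There $e_R=a\cos^2\phi$ and $\|z\|=a|\sin\phi\cos\phi|$, so
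\begin{equation}\label{eq:arc}
V\le a-(a\lambda_a/\alpha_1)\sin^2\phi .
\end{equation}
However small $\phi>0$ is, $V$ then tends to an eigenvalue below $a$. The solution thus leaves the fixed neighborhood $\{V>a-\Delta/2\}$ of $(e_*,0,0)$.

(iv) Let $a:=\lim V$. Eventually $d(V)=V-a$, so $V-a\le C\exp(-\rho t)$ by \eqref{eq:key}. Along the solution, \eqref{eq:obs}, \eqref{eq:edot} and \eqref{eq:sigma} give $\|\dot y\|\le C\|x\|$. By the Cauchy--Schwarz inequality and \eqref{eq:diss},
\[
\int_t^{t+1}\|\dot y\|\,ds\le C\sqrt{V(t)-a}\le C\exp(-\rho t/2),
\]
with $C$ depending on the solution. Summing over unit intervals shows that $y$ converges exponentially. Since $\|x\|$ is square integrable, $x=0$ at the limit.
\end{proof}

\begin{rem}[Relation to the original statement]\label{rem:statement}
Items (i)--(iii) are the three items of \cite[Thm.~4.2]{ET}, where the filter bound is used for all initial errors. Repeated eigenvalues of $W$, which give continua of equilibria, need no separate treatment here. The one correction concerns the attraction region in (ii). It is printed in \cite{ET} as $\{e_R\ge\underline a\}\times\mathbb R^6$, which contains the undesired equilibria, and is used in the proof there as $\{e_R<\underline a\}\times\mathbb R^6$. Section \ref{Ex1} shows that the second set is not always attracted in full either. The set $\{V<\underline a\}$ takes its place, and Corollary \ref{col:ae} recovers larger sets up to measure zero.
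\end{rem}

\begin{rem}[Comparison with reported proofs]
The proof in \cite{ET} imports from \cite{tayebi} a quaternion formula for $z$ and the classification of its zeros. It then removes sets around the half-turns to obtain $e_R\le C\|z\|^2$, and appeals to an exponential stability theorem and to Chetaev's theorem. Such a bound on $e_R$ must degenerate near the half-turns, as the one in \cite{lee} also does. The bound on $d(e_R)$ holds everywhere, which makes all these steps unnecessary. The test curve in \eqref{eq:arc} is retained from \cite{ET}.
\end{rem}

\begin{rem}[A separation property]
The further hypothesis $\lambda_o>\bar G^2/(4\lambda_{\min}(K_c))$ of \cite{ET} says only that $p=1$ is allowed. The weight $p$, a standard device for cascades, does not enter the controller. Any positive observer rate is therefore enough.
\end{rem}

It remains to secure the filter bound and to measure the set of solutions that miss the desired equilibrium. The argument for \cite[Cor.~4.4]{ET} notes that the undesired equilibria form a null set, but this does not bound the set that they attract. A separate proof is needed, and it must allow for the time dependence and for the prescribed initial state of the filter.

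\begin{defn}[Almost semiglobal exponential stability (ASGES) \cite{lee}]
An asymptotically stable equilibrium is ASGES if almost every initial state is driven to it exponentially by some finite choice of the design parameters.
\end{defn}

\begin{col}\label{col:ae}
\emph{\textbf{(Almost every initial error):}}
Let $\omega_d$ be bounded, and fix $\epsilon_f$ and all gains except $\gamma_f$ so that \eqref{eq:gains} holds. Given a bounded set of initial errors, every sufficiently large $\gamma_f$ has two properties: \eqref{eq:F} holds along all solutions from that set, and almost all of them converge exponentially to $(\pm\hat1,0,0)$. In particular, this equilibrium is ASGES.
\end{col}

\begin{proof}
Enclose the set in $\mathcal D:=\{V<\bar V\}$ with $\bar V>2k$. Let $\omega_{\max}$ bound $\|\sigma+\omega_r\|$ on $\mathcal D$, and take $\gamma_f>\omega_{\max}/\epsilon_f$. As long as \eqref{eq:F} holds, $y$ stays in $\mathcal D$ by \eqref{eq:diss}, and then \eqref{eq:obs} gives $\|\delta_i\|\le\omega_{\max}/\gamma_f<\epsilon_f$. So \eqref{eq:F} never fails, and Theorem \ref{thm:main} applies.

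\emph{Going back in time.} The error system has the form
\[
\dot y=f(t,y,\delta),\qquad\dot\delta=-\gamma_f\delta+\psi(t,y),\qquad\delta(0)=0.
\]
Here $f$ and $\psi$ are polynomial in $(y,\delta)$, with coefficients bounded in $t$ and independent of $\gamma_f$. Let $L$ be a Lipschitz constant for both, for $y\in\mathcal D$ and $\delta$ satisfying \eqref{eq:F}. Require also $\gamma_f\ge3L$. The differences $\xi:=y-y'$ and $\eta:=\delta-\delta'$ of two solutions satisfy
\begin{align*}
\tfrac12\tfrac d{dt}\big(\|\xi\|^2-\|\eta\|^2\big)
&\ge-L\|\xi\|^2-2L\|\xi\|\|\eta\|+\gamma_f\|\eta\|^2\\
&\ge-2L\big(\|\xi\|^2-\|\eta\|^2\big).
\end{align*}
As $\eta(0)=0$, it follows that $\|\eta\|\le\|\xi\|$, and so $\|\dot\xi\|\le2L\|\xi\|$, at all times. For each $T$, the map $y(T)\mapsto y(0)$ is thus well defined and Lipschitz, and it takes null sets to null sets.

\emph{Near an undesired equilibrium.} Use smooth coordinates in $\mathbb R^9$ centered at the equilibrium, keeping the names $y,f,\xi$; now $\|\eta\|\le C\|\xi\|$. The gradient of $V$ along $\mathcal S^3$ is $2Eg/\alpha_1$, so locally $\|\nabla V\|+\|f\|\le C\|x\|$. The calculation of \eqref{eq:diss} holds at every $(t,y,\delta)$ satisfying \eqref{eq:F}. Hence $\nabla V^Tf\le-c(\|\nabla V\|^2+\|f\|^2)$ for some $c>0$. The second-order terms at $y=0$ give
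\begin{equation}\label{eq:lin}
\xi^TPF\xi\le-c\big(\|P\xi\|^2+\|F\xi\|^2\big),\qquad\xi\in\mathbb R^9,
\end{equation}
where $P:=\nabla^2V|_{y=0}$ and $F:=\partial_yf(t,0,\delta)$.

By \eqref{eq:arc}, $P$ has a negative eigenvalue. Let $-\nu$ be the one nearest zero, with eigenvector $\xi_0$; then $P^2\ge-\nu P$. Fix $0<\mu<\min\{\nu,4c^2\nu\}$ and put
\[
Q(\xi):=-\xi^TP\xi-\mu\|\xi\|^2,\qquad\text{so that }Q(\xi_0)>0.
\]
Consider two solutions that stay in the ball $\|y\|<\varepsilon$ for $t\ge T$. Since $f(t,0,\delta)=0$, one has $\partial_\delta f=O(\varepsilon)$ on the ball, and so $\|\dot\xi-F\xi\|\le C\varepsilon\|\xi\|$. By \eqref{eq:lin},
\begin{align*}
\tfrac12\dot Q&\ge c\|P\xi\|^2+c\|F\xi\|^2-\mu\|\xi\|\|F\xi\|-C\varepsilon\|\xi\|^2\\
&\ge c\nu Q+\Big(c\nu\mu-\frac{\mu^2}{4c}-C\varepsilon\Big)\|\xi\|^2\ge c\nu Q
\end{align*}
if $\varepsilon$ is small. As $Q(\xi(t))$ is bounded, $Q(\xi(T))\le0$. The set of values $y(T)$ of such solutions, and also its closure, therefore meets each line parallel to $\xi_0$ at most once. It is null by Fubini's theorem, and so is the set of corresponding values $y(0)$.

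Finitely many of these balls cover the compact set of undesired equilibria. By Theorem \ref{thm:main}(iv), a solution that does not converge exponentially to $(\pm\hat1,0,0)$ stays in one of them from some integer time $T$ on. The exceptional initial errors thus lie in a countable union of null sets. ASGES follows by exhausting $\mathcal S^3\times\mathbb R^6$ with a sequence of bounded sets.
\end{proof}

\begin{rem}[The filter gain]
The corollary is almost global in attitude and semiglobal in $(\sigma,\tilde b)$. The threshold for $\gamma_f$, expressed in \cite{ET} through an unspecified system bandwidth, is here $\max\{\omega_{\max}/\epsilon_f,3L\}$. Almost global stability on the whole unbounded space with a single $\gamma_f$ is not claimed. It cannot be based on \eqref{eq:F}, because a fast enough initial spin reverses a measured vector before the filter responds.
\end{rem}

\subsection{Adaptive attitude tracking controller}\label{Sec:Adp}
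Let $\theta\in\mathbb R^6$ list the entries of $M$, let $\hat\theta$ list those of a symmetric estimate $\hat M$, and put $\tilde\theta:=\hat\theta-\theta$. With $\Gamma=\Gamma^T>0$, the adaptive law of \cite{ET} is
\begin{gather*}
\tau=Y\hat\theta-K_c\hat\sigma-g,\qquad\dot{\hat\theta}=-\Gamma Y^T\hat\sigma,\\
Y\hat\theta:=S(\hat\omega)\hat M\hat\omega+\hat Mh,\qquad h:=\dot{\hat\omega}_r+\varsigma g .
\end{gather*}
In \eqref{eq:bb}--\eqref{eq:be}, $\bar b$ is replaced by $\mu_b\tanh\bar b$, taken entrywise with $\mu_b\ge\|b\|$, and $-g$ is added to the right side of \eqref{eq:bb}. Thus $\dot{\tilde b}=-K_f\tilde b-g$. The sign printed in \cite{ET} is $\varsigma=1$, while the error equation used there corresponds to $\varsigma=-1$. The additional gain condition is
\begin{equation}\label{eq:adp}
\lambda_{\min}(K_c)>\|H\|^2/(4\lambda_o)+\|S(\tilde b)M\|,
\end{equation}
where $H:=M(K_f+\lambda_cJ)+S(M\omega_r)-S(\tilde b+\omega_r)M$.

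The almost global convergence asserted in \cite[Thm.~4.8]{ET} fails for both signs (Section \ref{Ex2}). The Lyapunov calculation of \cite{ET}, combined with Lemma \ref{lem:err}, gives the following weaker result. Define
\[
V_a:=e_R+\frac{\alpha_2\|z\|^2+\hat\sigma^TM\hat\sigma+\|\tilde b\|^2+\tilde\theta^T\Gamma^{-1}\tilde\theta}{2\alpha_1}.
\]

\begin{thm}\label{thm:adp}
\emph{\textbf{(Adaptive controller):}}
Let $\varsigma=-1$, let \eqref{eq:gains} hold, and let $\omega_d,\dot\omega_d$ be bounded. Consider a solution that exists for all $t\ge0$, satisfies \eqref{eq:F}, and satisfies \eqref{eq:adp} with a uniform margin. Then $\tilde\theta$ is bounded, $\hat x:=(z,\hat\sigma,\tilde b)\to0$, and $e_R$ tends to an eigenvalue of $A$ that is at most $V_a(0)$. In particular, $e\to\pm\hat1$ if $V_a(0)<\underline a$.
\end{thm}
\begin{proof}
Differentiating $\hat\sigma=\omega-\omega_r-\tilde b$ gives
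\begin{align*}
M\dot{\hat\sigma}&=\tau-S(\omega)M\omega-Mh+M(K_f+\lambda_cJ)\tilde b\\
&=Y\tilde\theta-\big(K_c+S(\tilde b)M\big)\hat\sigma-S(\hat\sigma)M\tilde b+H\tilde b-g.
\end{align*}
Since $\omega-\omega_d=\hat\sigma+\tilde b-\lambda_cz$,
\begin{align*}
\alpha_1\dot V_a={}&-\lambda_cg^Tz-\hat\sigma^T\big(K_c+S(\tilde b)M\big)\hat\sigma\\
&+\hat\sigma^TH\tilde b-\tilde b^TK_f\tilde b\ \le\ -\kappa_a\|\hat x\|^2
\end{align*}
for some $\kappa_a>0$. So $\hat x$ and $\tilde\theta$ are bounded, and $\hat x$ is square integrable with bounded derivative. Hence $\hat x\to0$, and $d(e_R)\to0$ by Lemma \ref{lem:err}. Finally, $\Sigma$ is finite and $e_R\le V_a(0)$.
\end{proof}

The bound \eqref{eq:arc} also holds for $V_a$ when $\hat\sigma=\tilde b=0$ and $\tilde\theta=0$. The undesired equilibria with $\tilde\theta=0$ are therefore unstable, provided that the solutions starting near them meet the hypotheses of Theorem \ref{thm:adp}.

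\section{Examples}\label{Sec:Ex}
In both examples $r_1,r_2$ are the first two coordinate vectors, $k_1=k_2=\frac12$, $R_d=I_3$, $b=0$, $K_c=I_3$, $\alpha_1=2$ and $\alpha_2=1$. Thus $W=\mathrm{diag}(\frac12,\frac12,1)$ and $\lambda_a=1$.

\subsection{Exceptional solutions with zero initial attitude error}\label{Ex1}
Use \eqref{eq:ctrl} with $M=I_3$, $\lambda_c=1$ and $\tilde b(0)=0$. Then $\tilde b\equiv0$, so the observer gains do not affect the motion and can be chosen to meet the conditions of \cite{ET}. Let $R$ be the rotation by $\varphi$ about the third coordinate vector $u$, and let $\sigma=su$. Then $z=u\sin\varphi$ and $J^Tu=u\cos\varphi$, so these motions are invariant and obey
\[
\dot\varphi=s-\sin\varphi,\qquad\dot s=-s-(2+\cos\varphi)\sin\varphi .
\]
This system is globally Lipschitz, and $(\pi,0)$ is a saddle with eigenvalues $\pm\sqrt2$. Also
\[
V=1-\cos\varphi+\tfrac14(\sin^2\varphi+s^2)\le2+\tfrac14s^2,
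\]
and $\dot V\le-s^2/2\le-2(V-2)$. A nonconstant solution that tends to the saddle has $V>2$. Backward in time, $V$ and $|s|$ therefore tend to infinity, so $\varphi$ crosses a multiple of $2\pi$. Taking that instant as $t=0$ gives a solution with $e_R(0)=0$ that converges to a half-turn.

\subsection{Adaptation can stabilize a half-turn}\label{Ex2}
Use the adaptive controller with either sign $\varsigma$ and any $\gamma_f>0$. Take $M=I_3/10$, $\lambda_c=1/20$, $\Lambda_i=I_3$, $\Gamma=I_6$, $\mu_b=1$ and $\epsilon_f=1/4$, so that $\lambda_o=1/4$. Since $\|v_{f_i}\|\le1$, one has $\|\tilde b\|\le\sqrt3+1<3$ and $\|H\|<1/2$. Thus \eqref{eq:adp} always holds.

At $R_*:=\mathrm{diag}(-1,-1,1)$ one has $J=-W$, so $z$ is a local attitude coordinate. Let $\zeta:=(z,\omega,\tilde b,\delta)$, and let $\theta_*$ correspond to $\hat M=10\varsigma I_3$. (The theorem in \cite{ET} allows any initial estimate.) Linearize the $\zeta$-equations at $\zeta=0$, $\hat\theta=\theta_*$, where $K_f=W$. On the axis with eigenvalue $w\in\{\frac12,1\}$ of $W$, the components satisfy
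\begin{gather*}
\dot z=-w\omega,\qquad\dot{\tilde b}=-w\tilde b-c_0z,\\
\tfrac1{10}\dot\omega=-c_1(\omega-\tilde b)+c_2z,
\end{gather*}
with $c_0=2-w$, $c_1=1-\varsigma w/2$ and $c_2=9c_0-\frac1{20}$. The characteristic polynomial is proportional to
\[
\big(\tfrac1{10}s^2+c_1s+wc_2\big)(s+w)-wc_0c_1 .
\]
The product is a Hurwitz cubic. By Routh's criterion it remains so when its constant term is lowered but stays positive, and here $wc_2>6>c_0c_1$. The filter errors do not enter these equations and add only the eigenvalue $-\gamma_f$.

Let $U(\zeta)$ be a positive definite quadratic form with derivative $-2\|\zeta\|^2$ along the linearization. In the full system $\zeta=0$ is an equilibrium for every $\hat\theta$, and $\dot{\hat\theta}=O(\|\zeta\|^2)$. As in the Lyapunov--Malkin theorem, both $U$ and $U+\|\hat\theta-\theta_*\|^2$ then have derivative at most $-\|\zeta\|^2$ near $(0,\theta_*)$. All solutions starting close enough to this point stay close and have $\zeta\to0$. Along them \eqref{eq:F} holds, and $\tanh\bar b=\tilde b+\sum_ik_iS^T(\delta_i)v_i$ stays small, so they exist for all time.

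Restricting to $\delta(0)=0$ leaves a nonempty open set of initial errors $(e,\hat\sigma,\tilde b,\tilde\theta)$ for which $R\to R_*\ne R_d$. Removing the arbitrarily small sets $B_j$ of \cite{ET} around the half-turns still leaves positive measure.

\section{Conclusion}\label{Sec:Conc}
For known inertia, bounded desired angular velocity and small filter error, the stability theorem of \cite{ET} was reduced to the scalar inequality \eqref{eq:key}. The proof needs one gain condition fewer and also gives exponential convergence of each solution. The attraction region was corrected, and almost every initial error in a bounded set was shown to lead to tracking when the filter gain is large. For the adaptive controller, the corresponding almost-everywhere statement was shown to be false in general.

\appendices
\section{Proof of Lemma \ref{lem:err}}\label{App}
\begin{enumerate}
\item[1)] From $\dot v_i=S(v_i)\omega$, $\dot v_{d_i}=S(v_{d_i})\omega_d$ and the commutator identity for $S$,
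\begin{align*}
\tfrac d{dt}(v_i^Tv_{d_i})&=-(v_i\times v_{d_i})^T(\omega-\omega_d),\\
\tfrac d{dt}(v_i\times v_{d_i})&=S^T(v_{d_i})S(v_i)(\omega-\omega_d)\\
&\quad+S(v_i\times v_{d_i})\omega_d .
\end{align*}
Multiply by $k_i$ and sum.

\item[2)] Since $v_i^Tv_{d_i}=r_i^TR(e)r_i=1-2\|r_i\times e_v\|^2$, one has $e_R=e^TAe$. By \eqref{eq:edot}, $\dot e_R=(E^TAe)^T(\omega-\omega_d)$. As $\omega$ is arbitrary, item 1) gives $z=E^TAe$. So $\|z\|$ is the length of the projection of $Ae$ onto $e^\perp$, which is $Ae-e_Re$.

\item[3)] Choose consecutive points $a<a'$ of $\Sigma$ with $a\le e_R\le a'$. The symmetric matrix $(A-aI_4)(A-a'I_4)$ has no negative eigenvalue, and $\|Ae\|^2=\|z\|^2+e_R^2$. Therefore
\begin{align*}
0&\le e^T(A-aI_4)(A-a'I_4)e\\
&=\|z\|^2-(e_R-a)(a'-e_R).
\end{align*}
The smaller of the last two factors is $d(e_R)$, and the larger is at least $\Delta/2$.\hfill$\square$
\end{enumerate}

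\end{document}
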